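# Distributionally Robust Markovian Traffic Equilibrium without Independence across Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Markovian traffic equilibrium models a route is built one link at a time, and the utility errors met at different nodes are taken to be independent. Under this assumption, Ahipaşaoğlu, Arıkan and Natarajan (2019) showed that the distributionally robust equilibrium with given marginals solves a convex problem. We remove the assumption. The errors at a node may depend on all earlier errors and on the origin of the trip, either freely or within prescribed bounds on the five classical mixing coefficients. Networks with cycles are treated in the steady state of repeated trips, with errors redrawn after prescribed links.

Suppose that the marginals are continuous, integrable and unbounded above, and that link costs are nonnegative, continuous and strictly increasing. Then the equilibria are exactly the solutions of a convex problem with the same variables and constraints as under independence. Total link flows are unique, and an equilibrium exists if the prescribed links have unbounded costs. Although users may act on their whole history, every equilibrium flow is generated by a Markov chain. If the errors must also be independent of the origin, computing the robust expected cost becomes NP-hard.

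**Keywords:** Markovian traffic equilibrium, distributionally robust, dependence, mixing coefficients, convex optimization

## 1 Introduction

Traffic equilibrium models predict link flows from a network, its travel demands and its congestion functions. Markovian models do this without listing routes: at each node a user compares the outgoing links, whose costs she perceives with random errors (Akamatsu, 1996; Baillon and Cominetti, 2008). A planner seldom knows the joint distribution of these errors. Ahipaşaoğlu et al. (2019) therefore fixed only the marginals and selected the joint distribution with the smallest expected perceived cost. Their main result, Proposition 4, identifies the resulting equilibrium with the solution of a convex problem.

That result is robust only to dependence among links leaving the same node. Its Assumption A1 requires errors at different nodes to be independent. A driver who likes one stretch of an expressway probably likes the next, so the assumption is doubtful. It is also what makes the Bellman recursion valid. Without it, the users who reach a node are a selected sample, and their past errors carry information about future ones.

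In this paper we prove the equilibrium theorem without Assumption A1. Our contributions are the following.

(a) We let the errors at a node depend on the whole past, including the origin. The planner may impose any combination of bounds on the mixing coefficients $\alpha,\beta,\phi,\psi,\rho$, or none. For continuous, integrable marginals that are unbounded above, we reduce the optimization over error processes and history-dependent policies exactly to a convex flow problem (Proposition 1). On networks with cycles, the model describes repeated trips with errors redrawn after a chosen set of renewal links.

(b) Under the usual conditions on link costs, we obtain a convex formulation of the congested equilibrium with unique total link flows (Proposition 2). An equilibrium exists if the renewal links have unbounded costs. Zero bounds give back the formulation of Ahipaşaoğlu et al. (2019). Any positive bound on $\alpha$ can reverse its prediction (Section 6).

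(c) Without bounds on $\rho$, the formulation is explicit and has linear size. It is solvable in polynomial time, given efficient evaluation of one-dimensional integrals and a bound on the optimal flows (Proposition 3). Counting the origin as part of the past matters here, since forcing the errors to be independent of it makes the problem NP-hard (Proposition 4).

## 2 Markovian Choice

### 2.1 Notation

Consider a finite directed network with link set $A$ and destination set $D$. For $d\in D$, let $h_i^d\ge0$ be the demand from node $i$, and let $H_d=\sum_i h_i^d>0$. The set $A_d$ consists of the links on walks that start at a node with positive demand and stop on first reaching $d$. Their tails form $N_d$. We write $A^+(i)$ and $A^-(i)$ for the links of $A_d$ leaving and entering $i$, and omit $d$ when it is fixed. The feasible flows are

$$
X_d=\Big\{x\ge0:\ n_i:=\sum_{a\in A^+(i)}x_a=h_i+\sum_{a\in A^-(i)}x_a,\ \ \forall i\in N_d\Big\}.\tag{1}
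$$

Averaging over walks shows that $X_d$ contains a strictly positive flow.

Link $a$ has perceived cost $t_a-\epsilon_a$, where $\epsilon_a$ has distribution function $F_a$. Put $G_a(p)=\int_{1-p}^1F_a^{-1}(\omega)\,d\omega$ and $\hat G_a(y,w)=wG_a(y/w)$, with $\hat G_a(0,0)=0$. If $F_a$ is continuous with finite mean and $0\le y\le w$, then

$$
\max\{E[\epsilon_a g(\epsilon_a)]:\ 0\le g\le w,\ Eg=y\}=\hat G_a(y,w).\tag{2}
$$

Up to null sets, the only maximizer is $w$ times the indicator of an upper tail.

### 2.2 Literature Review

Baillon and Cominetti (2008) gave a convex formulation for a known error distribution. With only the marginals known and with independence across nodes, Ahipaşaoğlu et al. (2019) obtained

$$
\min_{x^d\in X_d}\ \sum_{a\in A}\int_0^{f_a}\tau_a(\omega)\,d\omega-\sum_{d\in D}\sum_{i\in N_d}\sum_{a\in A^+(i)}\hat G^d_a(x_a^d,n_i^d),\tag{3}
$$

where $f=\sum_dx^d$ and $\tau_a$ is the link cost function. Their node model is the marginal distribution model of Natarajan et al. (2009) and Mishra et al. (2014).

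Later work has widened the class of node models. Oyama et al. (2022) treat network generalized extreme value models. Yao and Zhang (2026) allow general convex surplus functions, corner solutions and asymmetric costs. Both retain a Bellman recursion over the states of the network. Liu et al. (2026) study potentials for finite-horizon Markov population games with specified rewards and transitions. These papers do not address unknown dependence between successive errors.

At the other extreme, Meilijson and Nádas (1979) and Natarajan et al. (2009) solve marginal problems for a single path chosen with full information under unrestricted dependence. The resulting flow objective is separable over links, as in perturbed utility route choice (Fosgerau et al., 2022). Fixing marginals while bounding a coefficient of serial dependence is an idea of Lam (2018), who approximates the worst case near independence. To our knowledge, no exact equilibrium formulation was known between the two extremes.

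We use two classical devices: couplings with disjoint upper tails (Lai and Robbins, 1976), and state-action frequencies (Puterman, 1994). The main new step is Lemma 2, which turns bounds involving an unknown copula into convex constraints.

### 2.3 Dependence across Nodes

A Markovian user who returns to a node sees new errors. Once errors are dependent, the model must say when new ones are drawn. Fix a set $\Gamma\subseteq A_d$ of *renewal links*, none entering $d$, and an order on $N_d$ such that every link outside $\Gamma$ leads to a later node or to $d$. This is always possible, for example by taking all links that do not enter $d$.

Travel proceeds in rounds $m=1,2,\dots$, and round $m$ has errors $(\epsilon_{m,a})_{a\in A_d}$. It ends, at a node $Y_m$, when the user crosses a renewal link or reaches $d$. Round $m$ starts at $Y_{m-1}$ if $Y_{m-1}\ne d$. Otherwise it starts a new trip at a random origin $O_m$. The initial position $Y_0$ may be random. On an acyclic network we can take $\Gamma=\emptyset$, and a round is then simply a trip.

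Write $\epsilon_{m,i}=(\epsilon_{m,a})_{a\in A^+(i)}$. Its *past* $\mathcal P_{m,i}$ is the $\sigma$-field generated by $Y_0,O_1,\dots,O_m$, the errors of earlier rounds, and the errors of round $m$ at nodes before $i$. A *policy* chooses the link at $i$ as a measurable function of this past and $\epsilon_{m,i}$. The optimal policies below use only $\epsilon_{m,i}$, so they are also available to users who observe less.

For a random vector $\epsilon$, a $\sigma$-field $\mathcal P$ and Borel sets $C$, let $\Delta(C)=P(\epsilon\in C\mid\mathcal P)-P(\epsilon\in C)$. The classical coefficients (Bradley, 2005) are

$$
\begin{gathered}
\alpha=\tfrac12\sup_C E|\Delta(C)|,\qquad \beta=E\sup_C|\Delta(C)|,\qquad \phi=\sup_C\|\Delta(C)\|_\infty,\\
\psi=\sup_{C:\,P(\epsilon\in C)>0}\frac{\|\Delta(C)\|_\infty}{P(\epsilon\in C)},\qquad
\rho=\sup_{Ev=0,\ Ev^2=1}\big\|E[v(\epsilon)\mid\mathcal P]\big\|_2 .
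\end{gathered}\tag{4}
$$

Here $\rho$ is the maximal correlation. Each coefficient vanishes exactly under independence, and none increases when $\mathcal P$ is made smaller.

## 3 Markovian Marginal Distribution Model with Dependence

We first fix a destination and a cost vector $t$. We make the following assumptions.

**B1** Each $F_a$ is continuous, has finite mean, and satisfies $F_a(\omega)<1$ for all $\omega$.

**B2** The joint law $\theta$ of $Y_0$, the origins and the errors is known only to lie in the set $\Theta$ defined by three conditions:

- $O_m$ has distribution $h/H$ and is independent of $Y_0$ and all variables of earlier rounds.
- $\epsilon_{m,a}$ has distribution $F_a$.
- The coefficients (4) of $(\mathcal P_{m,i},\epsilon_{m,i})$ are at most $\delta_i^\alpha,\delta_i^\beta,\delta_i^\phi,\delta_i^\psi,\delta_i^\rho$, respectively.

Any bound may be absent, in which case the terms and constraints belonging to it are omitted below. Assumption B1 is weaker than Assumption A3 of Ahipaşaoğlu et al. (2019). As in their model, the copula at each node is unrestricted.

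Over the first $M$ rounds, let $C_M$ be the expected perceived cost, $T_M$ the expected number of trips begun, and $U_{M,a}$ the expected number of uses of link $a$. A law $\theta\in\Theta$ and a policy $\pi$ form a *proper pair* if $\liminf T_M/M>0$. The cost of the pair is

$$
J_t(\theta,\pi)=\liminf_{M\to\infty}H\,C_M/T_M .
$$

The pair *induces* $x$ if $HU_M/T_M\to x$.

**Definition 1.** *A proper pair is extremal at $t$ if it minimizes $J_t$ over all proper pairs. A robust loading at $t$ is a flow induced by an extremal pair.*

This is the selection criterion of the independent model. In an extremal pair, the policy is in particular optimal for the user under $\theta$.

Consider a node $i$, and drop its index from the bounds. Put

$$
u(\nu)=\min\{\nu,1-\nu\},\qquad b(\nu)=\min\{\delta^\alpha,\ \delta^\beta/2,\ \delta^\phi u(\nu)\}.
$$

Let $\mathcal G_i$ consist of the families of functions $g_a=g_a(\epsilon_a)\in[0,1]$, $a\in A^+(i)$, for which $\nu:=\sum_aEg_a\le1$ and

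$$
\sum_aE(g_a-\nu)^+\le b(\nu),\tag{5}
$$

$$
g_a\le\nu+\delta^\psi u(\nu),\qquad \sum_aE\min\{g_a,\ell\}\ge\ell\ge\nu-\delta^\psi u(\nu)\quad\text{for some }\ell\in[0,\nu],\tag{6}
$$

$$
\sum_aE\frac{g_a^2}{\sigma_a}\le\nu+(\delta^\rho)^2(1-\nu),\qquad\sum_aE\sigma_a\le\nu\quad\text{for some }\sigma_a(\epsilon_a)\in[0,\nu].\tag{7}
$$

We read $0/0=0$ and $c/0=\infty$ for $c>0$. One should think of $\nu$ as the probability that a round visits $i$, and of $g_a$ as the probability that it uses $a$, given $\epsilon_a$. On $\Xi_i=\{\xi\ge0:\sum_{a\in A^+(i)}\xi_a\le1\}$, define

$$
\Phi_i(\xi)=\max\Big\{\sum_aE[\epsilon_ag_a]:\ g\in\mathcal G_i,\ Eg_a=\xi_a\ \ \forall a\Big\}.\tag{8}
$$

**Lemma 1.** *Under B1, the maximum in (8) is attained. The function $\Phi_i$ is concave and upper semicontinuous, and $|\Phi_i|\le\sum_aE|\epsilon_a|$. If $\xi_e=0$, $\nu=\sum_a\xi_a$ and $\mathbf 1_e$ is the unit vector of link $e$, then for $0<s<1$,*

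$$
\Phi_i\big((1-s)\xi+s\nu\mathbf 1_e\big)\ge(1-s)\Phi_i(\xi)+\nu G_e(s).\tag{9}
$$

All proofs are in Appendix A. No copula appears in (5)–(7). The next lemma shows that $\Phi_i$ is nevertheless the exact expected utility available at the node.

**Lemma 2.** *Assume B1.*

*(a) Let $\epsilon$ have marginals $F_a$, and let $(\mathcal P,\epsilon)$ obey the bounds at $i$. If the events $R_a$ are disjoint and their union lies in $\mathcal P$, then $(P(R_a\mid\epsilon_a))_a\in\mathcal G_i$.*

*(b) Let $g$ maximize (8) at a strictly positive $\xi$. Up to null sets, $\{g_a>0\}$ is an upper tail $D_a=\{\epsilon_a>c_a\}$ with $c_a\ge-\infty$. There is a coupling $\mu$ of the marginals under which the $D_a$ are disjoint. If $\epsilon\sim\mu$ and $P(R\mid\epsilon)=\sum_ag_a(\epsilon_a)$, then $(\sigma(R),\epsilon)$ obeys the bounds at $i$.*

For $x\in X_d$, write $x_i=(x_a)_{a\in A^+(i)}$ and set

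$$
S(x)=H+\sum_{a\in\Gamma}x_a,\qquad V(x)=S(x)\sum_{i\in N_d}\Phi_i\big(x_i/S(x)\big).\tag{10}
$$

The quantity $S(x)$ is the rate at which rounds are made.

**Proposition 1.** *Under B1–B2, $V$ is concave and upper semicontinuous on $X_d$, and*

$$
\inf_{(\theta,\pi)\text{ proper}}J_t(\theta,\pi)=\inf_{x\in X_d}\{t\cdot x-V(x)\}.\tag{11}
$$

*The robust loadings are exactly the minimizers on the right, and they are strictly positive. Each is induced by an extremal pair in which the user takes the unique outgoing link with $\epsilon_{m,a}>c_a$, for constants $c_a$. Given the entire past, a user at $i$ then chooses $a$ with probability $x_a/n_i$.*

The Markov property of routes is thus a conclusion here. The extremal errors at a node depend on the past only through whether the user has reached that node.

### 3.1 Special Cases: Independence and Unrestricted Dependence

**Corollary 1.** *Assume B1. If one of the bounds at $i$ is zero, the term of node $i$ in $V(x)$ is $\sum_a\hat G_a(x_a,n_i)$. If there are no bounds at $i$, it is $\sum_a\hat G_a(x_a,S(x))$.*

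The first expression is the one in (3). With $\Gamma=\emptyset$, the second is the link-separable objective of Natarajan et al. (2009), here attained by a user who sees only the errors at her current node.

## 4 Markovian Traffic Equilibrium with Dependence

We now couple the destinations through congestion. Each destination has its own marginals, bounds and renewal set $\Gamma_d$. A destination may also be repeated as several user classes, for instance one for each origin.

**Definition 2.** *Flows $(x^d)_{d\in D}$ form a robust equilibrium if each $x^d$ is a robust loading at the costs $t_a=\tau_a(f_a)$, where $f=\sum_dx^d$.*

**B3** Each $\tau_a$ is nonnegative, continuous and strictly increasing on $[0,\infty)$.

The following is our main result.

**Proposition 2.** *Under B1–B3, the robust equilibria are exactly the optimal solutions of the convex problem*

$$
\min_{x^d\in X_d,\ d\in D}\ \ \sum_{a\in A}\int_0^{f_a}\tau_a(\omega)\,d\omega-\sum_{d\in D}V_d(x^d).\tag{12}
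$$

*Moreover:*

*(a) Every equilibrium is generated by Markov chains with link choice probabilities $p_a^d=x_a^d/n_i^d>0$ for $a\in A^+(i)$.*

*(b) An equilibrium exists if $\tau_a$ is unbounded for every $a\in\bigcup_d\Gamma_d$.*

*(c) All equilibria have the same link flows $f$. The flows $x^d$ are also unique if, at each node, either some bound is zero or no coefficient other than $\rho$ is bounded.*

With zero bounds, Corollary 1 turns (12) into (3) for every choice of renewal links, and (c) gives full uniqueness. Raising $\delta^\rho$ from $0$ to $1$ leads from that model to unrestricted dependence, with full uniqueness throughout. For positive bounds, (12) may depend on $\Gamma_d$, but it does not depend on the order of the nodes.

The condition in (b) holds for Bureau of Public Roads costs, and it is empty when there are no renewal links. Some such condition is needed even under independence. Constant functions in (8) give $V(x)\ge\sum_ax_aE\epsilon_a$. Hence (12) is unbounded if the mean errors around a cycle sum to more than the suprema of its costs.

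## 5 Solution Method

Without a bound on $\rho$, the functions in (8) can be replaced by three numbers per link.

**Lemma 3.** *Assume B1, and suppose that $\rho$ is not bounded at $i$. Let $S=S(x)$ and $W=\min\{n_i,S-n_i\}$. Then*

$$
\begin{aligned}
S\,\Phi_i(x_i/S)=\max_{y,w}\ &\sum_{a\in A^+(i)}\sum_{j=1}^3\hat G_a(y_{aj},w_j)\\
\text{s.t. }\ &\textstyle\sum_jy_{aj}=x_a,\qquad 0\le y_{aj}\le w_j,\\
&w_1+w_2=n_i,\qquad w_3\le S-n_i,\qquad \max\{w_2,w_3\}\le\delta^\psi W,\\
&\textstyle\sum_ay_{a1}\ge w_1,\qquad \sum_ay_{a3}\le\min\{\delta^\alpha S,\ \delta^\beta S/2,\ \delta^\phi W\}.
\end{aligned}\tag{13}
$$

Substituting (13) into (12) gives a convex problem with $O(\sum_d|A_d|)$ variables and linear constraints. It uses the same one-dimensional integrals as (3). For Student-t marginals with two degrees of freedom, $\hat G_a(y,w)=\sqrt{2y(w-y)}$. In that case (11) is a second-order cone program, which extends Lemma 1 of Ahipaşaoğlu et al. (2019).

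**Proposition 3.** *Assume B1–B3, rational demands and bounds, and no bounds on $\rho$. Suppose that $G_a^d$ and $\int_0^{\,\cdot}\tau_a$ can be evaluated at rational points in time polynomial in the input length and the number of bits of accuracy. Let an integer $K$ be given such that some solution of (12) has $S_d(x^d)\le K$ for all $d$. Then a feasible flow whose objective value is within $\eta$ of the optimum can be computed in time polynomial in the input length, $\log K$ and $\log(1/\eta)$.*

If there are no renewal links, any $K\ge\max_dH_d$ will do. The proof applies equally to the fixed-cost problem (11).

In $\Theta$, the marginals describe all users of a class, and dependence on the origin is subject to the same bounds as any other dependence. One could instead use the subset $\Theta'\subseteq\Theta$ in which the sequence of origins is independent of $Y_0$ and all errors. This changes the complexity of the problem.

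**Proposition 4.** *Fix a rational $\delta>0$, or $\delta=\infty$, and impose only $\psi\le\delta$ at every node. It is NP-hard to compute the infimum of $J_t$ over proper pairs with $\theta\in\Theta'$ to within $\min\{\delta,1\}/4$. This holds for acyclic networks with one destination, $\Gamma=\emptyset$, and marginals that are mixtures of at most two Laplace distributions.*

## 6 Choice Behavior under Dependence

Both examples have fixed costs, $H=1$ and $\Gamma=\emptyset$.

### 6.1 Weak Dependence Can Reverse the Prediction

An origin has a direct link to $d$ and a link to the root of a complete binary tree of depth $L$. Every leaf has a link to $d$. Each route through the tree costs $L^{3/2}$ more than the direct link. The marginals are exponential with $G_a(p)=-p\ln p$. Let $y$ be the flow into the tree.

Under independence the model is logit (Ahipaşaoğlu et al., 2019, Proposition 3). Thus $y=2^L/(2^L+e^{L^{3/2}})\to0$ as $L\to\infty$.

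Now impose only $\alpha\le\delta$, for any fixed $\delta>0$, and put $c=(\ln 2)/2$. Concavity at each level of the tree gives, for every flow,

$$
V(x)\le\sum_aG_a(x_a)\le cyL^2+O(L).
$$

Constraint (5) is redundant when $\nu\le\delta$, and $\Phi_i\ge0$ at every node. The evenly split flow with $y=1$ therefore has $V\ge cL^2-O(L)$. Comparing it with an optimum of (11) gives $(1-y)(cL^2-L^{3/2})=O(L)$. Hence $y\to1$.

### 6.2 Upstream Conditions Affect Downstream Choices

Impose no bounds. Suppose that node $i$ has exactly two outgoing links, both to $d$ and of equal cost, with survival functions $e^{-\omega}$ and $e^{-\omega/2}$ on $[0,\infty)$. Optimality in (11) requires $G_1'(x_1)=G_2'(x_2)$, that is, $x_1=x_2^2$.

The split at $i$ therefore changes with the share of users who reach $i$, while all downstream costs stay fixed. A Bellman recursion over nodes cannot produce this effect, whatever its surplus functions.

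## 7 Conclusion

Independence across nodes is not needed for a convex formulation of the distributionally robust Markovian traffic equilibrium. Under B1–B3, it can be replaced by any bounds on the classical mixing coefficients, or dropped, and only the objective function changes. We have not proved uniqueness of destination-specific flows for every combination of bounds, or polynomial solvability under bounds on $\rho$. Estimating the bounds from route data is also left open.

## A Proofs

### A.1 Proof of Lemma 1

Regard $(g,\sigma,\ell)$ as a point of a Hilbert space, with $g_a,\sigma_a\in L^2(F_a)$. The quantity $\nu$ is linear in $g$, and $u$ and $b$ are concave. The functions $(g-\nu)^+$, $-\min\{g,\ell\}$ and $g^2/\sigma$ are jointly convex and lower semicontinuous. The feasible triples therefore form a bounded convex set. It is closed by Fatou's lemma, and hence weakly compact.

Truncating the $\epsilon_a$ shows that on this set the objective is a uniform limit of weakly continuous functionals. So the attainable pairs of $\xi$ and objective value form a compact convex set. Every $\xi\in\Xi_i$ occurs, through the constants $g_a=\sigma_a=\xi_a$ and $\ell=\nu$. This proves attainment, concavity and upper semicontinuity. The bound follows from $0\le g_a\le1$.

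For (9), take a maximizer at $\xi$. Multiply $g_a$ and $\sigma_a$ by $1-s$ for $a\ne e$. Let $g_e=\sigma_e$ be $\nu$ times the indicator of the upper tail of probability $s$. The mass $\nu$ is unchanged, and (5) and the upper bound in (6) still hold. The sum in (6) is at least $(1-s)\ell+s\ell$. Each sum in (7) is at most $1-s$ times its old value plus $s\nu$. The new family is thus feasible, and its value is the right side of (9). □

### A.2 Proof of Lemma 2

Let $R$ be an event, $k=P(R\mid\epsilon)$ and $\nu=P(R)\in(0,1)$. For $\mathcal P=\sigma(R)$, the variable $\Delta(C)$ equals $E[(k-\nu)\mathbf 1_C]/\nu$ on $R$ and $-E[(k-\nu)\mathbf 1_C]/(1-\nu)$ off $R$. Substitution in (4) gives

$$
\alpha=\frac\beta2=u(\nu)\phi=E(k-\nu)^+,\qquad \psi=\frac{\|k-\nu\|_\infty}{u(\nu)},\qquad \rho^2=\frac{\operatorname{Var}k}{\nu(1-\nu)}.
$$

Thus $(\sigma(R),\epsilon)$ obeys the bounds exactly when

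$$
E(k-\nu)^+\le b(\nu),\qquad |k-\nu|\le\delta^\psi u(\nu),\qquad Ek^2\le\nu^2+(\delta^\rho)^2\nu(1-\nu).\tag{14}
$$

This equivalence is trivial for $\nu\in\{0,1\}$.

**Part (a).** Let $R=\bigcup_aR_a$. Since $\sigma(R)\subseteq\mathcal P$, (14) holds. We may assume $\nu>0$. Put $\gamma_a=P(R_a\mid\epsilon)$, so that $k=\sum_a\gamma_a$ and $g_a=E[\gamma_a\mid\epsilon_a]$. For $c\ge0$, Jensen's inequality and superadditivity of $z\mapsto(z-c)^+$ on $[0,\infty)$ give

$$
\sum_aE(g_a-c)^+\le E(k-c)^+.
$$

Taking $c=\nu$ gives (5). Taking $c=\nu+\delta^\psi u(\nu)$ gives the upper bound in (6). For $c=\ell:=(\nu-\delta^\psi u(\nu))^+$ we have $k\ge\ell$, so the right side is $\nu-\ell$. This gives the rest of (6).

For (7), put $s_a=\gamma_a/k$ and $\sigma_a=\nu E[s_a\mid\epsilon_a]$. Since $\sum_as_a\le1$, we have $\sigma_a\le\nu$ and $\sum_aE\sigma_a\le\nu$. By the Cauchy–Schwarz inequality,

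$$
g_a^2\le E[k^2s_a\mid\epsilon_a]\,E[s_a\mid\epsilon_a].
$$

Hence $\sum_aE[g_a^2/\sigma_a]\le Ek^2/\nu$, and (14) gives (7).

**Part (b).** By Jensen's inequality, $\sigma_a$ may be replaced in (7) by $E[\sigma_a\mid g_a]$. Membership in $\mathcal G_i$ therefore depends only on the distributions of the $g_a$, and increasing rearrangement preserves it. Apply (2) to each level set in

$$
E[\epsilon_ag_a]=\int_0^1E[\epsilon_a\mathbf 1\{g_a>c\}]\,dc.
$$

It follows that rearrangement strictly improves the objective unless it changes nothing. So each $g_a$ is nondecreasing.

Let $\kappa$ be the largest $c\in[0,\nu]$ with $\sum_aE\min\{g_a,c\}\ge c$. Equality holds at $\kappa$: by continuity if $\kappa<\nu$, and because the sum is at most $\nu$ otherwise. Define numbers $p_a>0$ as follows.

- If $\kappa>0$, put $p_a=E\min\{g_a,\kappa\}/\kappa$. Then $\sum_ap_a=1$.
- If $\kappa=0$, put $p_a=P(g_a>0)$. Letting $c\downarrow0$ in $\sum_aE\min\{g_a/c,1\}<1$ gives $\sum_ap_a\le1$.

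Let $D_a$ be the upper tail of probability $p_a$. It contains $\{g_a>\kappa\}$, which is an upper tail of probability at most $p_a$.

To construct $\mu$, select index $a$ with probability $p_a$, and no index with the remaining probability. Draw $\epsilon_a$ from $F_a$ conditioned on $D_a$ if $a$ is selected, and conditioned on its complement otherwise. The marginals are correct and the $D_a$ are disjoint. Define

$$
\tilde g_a=\kappa\mathbf 1_{D_a}+(g_a-\kappa)^+,\qquad k=\sum_a\tilde g_a=\kappa+\sum_a(g_a-\kappa)^+ .
$$

Then $E\tilde g_a=\xi_a$ and $Ek=\nu$. At most one $g_a$ exceeds $\kappa$ under $\mu$, so $k=\max\{\kappa,\max_ag_a\}\le1$.

We check (14). Since $\kappa\le\nu$, we have $(k-\nu)^+=\sum_a(g_a-\nu)^+$, and (5) gives the first condition. The definition of $\kappa$ gives $\ell\le\kappa$, so (6) gives the second. For the third, we use

$$
\frac{z^2}{s}+\kappa^2s\ \ge\ (z^2-\kappa^2)^++2\kappa\min\{z,\kappa\},\qquad z\ge0,\ \ 0\le s\le1.
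$$

For $z\le\kappa$ this is the arithmetic-geometric mean inequality. For $z>\kappa$ the left side is smallest at $s=1$, where equality holds. Put $z=g_a$ and $s=\sigma_a/\nu$, take expectations and sum. This yields

$$
\nu\sum_aE\frac{g_a^2}{\sigma_a}+\kappa^2\ \ge\ \sum_aE(g_a^2-\kappa^2)^++2\kappa^2=Ek^2+\kappa^2 ,
$$

and (7) gives the third condition.

Finally, draw $R$ with $P(R\mid\epsilon)=k$. Part (a), applied to $\sigma(R)$ and $R_a=R\cap D_a$, shows that $\tilde g\in\mathcal G_i$. By (2), replacing $\min\{g_a,\kappa\}$ with $\kappa\mathbf 1_{D_a}$ strictly improves the objective unless the two agree. Since $g$ is optimal, $g=\tilde g$, and all the claims follow. □

### A.3 Proof of Proposition 1

**The function $V$.** Sum (1) over the nodes up to and including $i$. A link outside $\Gamma$ that enters one of these nodes has its tail before $i$. Therefore

$$
\sum_{j\le i}n_j\le S(x)+\sum_{j<i}n_j,
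$$

so $n_i\le S(x)$ and (10) is well defined. Since $S$ is affine and at least $H$, the perspective construction and Lemma 1 show that $V$ is concave and upper semicontinuous.

The map $x\mapsto(\xi,r)=(x,H)/S(x)$ is a bijection from $X_d$ onto the convex set of pairs with $\xi\ge0$, $r>0$ and

$$
\nu_i:=\sum_{a\in A^+(i)}\xi_a=\frac{rh_i}{H}+\sum_{a\in A^-(i)}\xi_a,\qquad r+\sum_{a\in\Gamma}\xi_a=1.\tag{15}
$$

In these variables,

$$
t\cdot x-V(x)=\frac Hr\Big(t\cdot\xi-\sum_i\Phi_i(\xi_i)\Big).\tag{16}
$$

**Lower bound.** Take a proper pair. Let $\xi_{m,a}$ be the probability that round $m$ uses $a$, and put $r_m=P(Y_{m-1}=d)$. For $m\ge2$,

$$
\sum_{a\in A^+(i)}\xi_{m,a}=\frac{r_mh_i}{H}+\sum_{a\in A^-(i)\cap\Gamma}\xi_{m-1,a}+\sum_{a\in A^-(i)\setminus\Gamma}\xi_{m,a},
$$

and $r_m+\sum_{a\in\Gamma}\xi_{m-1,a}=1$. So the averages $(\xi^M,r^M)=(U_M,T_M)/M$ satisfy (15) up to $O(1/M)$.

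The event that round $m$ makes a choice at $i$ belongs to $\mathcal P_{m,i}$. By Lemma 2(a), the expected error collected there is at most $\Phi_i(\xi_{m,i})$. Concavity gives

$$
C_M/M\ge t\cdot\xi^M-\sum_i\Phi_i(\xi_i^M).
$$

Choose a subsequence that realizes the lower limit defining $J_t$ and along which $(\xi^M,r^M)$ converges. The limit satisfies (15), with $r>0$ by properness. By upper semicontinuity and (16), the corresponding flow satisfies $J_t\ge t\cdot x-V(x)$. If the pair induces a flow, that flow is $x$.

**Attainment.** Let $x\in X_d$ be strictly positive, with image $(\xi,r)$. At each node, take a maximizer $g$ at $\xi_i$. Let $\mu_i$, the thresholds $c_a$ and $k_i=\sum_ag_a$ be as in Lemma 2(b). The policy takes the link with $\epsilon_{m,a}>c_a$ if there is exactly one, and a fixed link otherwise.

Let $P(Y_0=d)=r$ and $P(Y_0=i)=\sum_{a\in A^-(i)\cap\Gamma}\xi_a$. In each round, draw the origin independently and then generate the errors node by node. The event $R_{m,i}$ that the policy makes a choice at $i$ in round $m$ is determined by the variables already generated. Given these variables, draw $\epsilon_{m,i}$ from

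$$
\frac{k_i}{\nu_i}\,d\mu_i\ \text{ on }R_{m,i},\qquad \frac{1-k_i}{1-\nu_i}\,d\mu_i\ \text{ off }R_{m,i}.
$$

If $\nu_i=1$, use $\mu_i$ in the second case. This defines a law $\theta$, which stays fixed if the user changes her policy.

On $R_{m,i}$, almost surely exactly one threshold is exceeded. Given the past, it is that of link $a$ with probability $\xi_a/\nu_i=x_a/n_i$. Suppose that $Y_{m-1}$ has the law of $Y_0$. Induction along the node order, using (15), gives $P(R_{m,i})=\nu_i$ and shows that $a$ is used with probability $\xi_a$. Hence $Y_m$ also has the law of $Y_0$, and these identities hold in every round.

It follows that $\epsilon_{m,i}\sim\mu_i$ and $P(R_{m,i}\mid\epsilon_{m,i})=k_i$. The conditional law of $\epsilon_{m,i}$ given $\mathcal P_{m,i}$ equals its conditional law given $\sigma(R_{m,i})$. The coefficients (4) are therefore the same for both $\sigma$-fields, and Lemma 2(b) gives $\theta\in\Theta$.

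The expected error collected at $i$ in each round is $\sum_aE[\epsilon_ag_a]=\Phi_i(\xi_i)$. So the pair is proper, induces $x$, and has cost $t\cdot x-V(x)$. By convexity, restricting the right side of (11) to strictly positive flows does not change its infimum. This proves (11).

**Positivity.** Suppose that a minimizer $x$, with image $(\xi,r)$, has a zero component. Following a walk from an origin to its first unused link, we find $e\in A^+(i)$ with $\xi_e=0<\nu_i$.

Let $(\bar\xi,\bar r)$ be the midpoint of $(\xi,r)$ and the image of a strictly positive flow. For a small fixed $\lambda\in(0,1/2]$, we can write

$$
\bar\xi_i=\lambda\nu_i\mathbf 1_e+(1-\lambda)\zeta,\qquad\zeta\in\Xi_i.
$$

Indeed $\bar\xi_e>0$, and the entries of $\zeta$ sum to at most $((1/2-\lambda)\nu_i+1/2)/(1-\lambda)\le1$.

Put $(\xi^s,r^s)=(1-s)(\xi,r)+s(\bar\xi,\bar r)$. Concavity gives $\Phi_j(\xi_j^s)\ge\Phi_j(\xi_j)-O(s)$ for all $j$. At node $i$, concavity and (9) give

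$$
\Phi_i(\xi_i^s)\ge\Phi_i(\xi_i)-O(s)+\lambda\nu_iG_e(s).
$$

By B1, $G_e(s)/s\to\infty$ as $s\downarrow0$. So (16) strictly decreases for small $s$, a contradiction.

Every minimizer is therefore positive, and the attainment step makes it a robust loading of the stated form. Conversely, the lower bound and (11) show that every robust loading is a minimizer. □

### A.4 Proof of Corollary 1

A zero bound in (5) or (6) forces $g_a\le\nu$. If $\delta^\rho=0$, then (7) gives

$$
\sum_aE\frac{(g_a-\sigma_a)^2}{\sigma_a}\le\nu-2\nu+\nu=0,
$$

so again $g_a=\sigma_a\le\nu$. Conversely, any family with $g_a\le\nu$ satisfies (5)–(7) with $\ell=\nu$ and $\sigma=g$. Now apply (2) with $w=\nu$. When there are no bounds, apply it with $w=1$. Multiplying by $S(x)$ gives both claims. □

### A.5 Proof of Proposition 2

The first term of (12) is convex and continuously differentiable, and the second is convex. A feasible point is therefore optimal exactly when it remains optimal after the first term is linearized at that point. This says that each $x^d$ minimizes $t\cdot x-V_d(x)$ on $X_d$, where $t=\tau(f)$. Proposition 1 now gives the characterization and (a).

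For (b), let $c=\max_d\sum_aE|\epsilon_a^d|$. By Lemma 1, the objective is at least

$$
\sum_{a\in\bigcup_d\Gamma_d}\Big(\int_0^{f_a}\tau_a(\omega)\,d\omega-cf_a\Big)-c\sum_dH_d .
$$

Each term of the first sum is bounded below and tends to infinity with $f_a$. So flows on renewal links are bounded on sublevel sets. Since $x_a^d\le S_d(x^d)$, all flows are bounded there. Lower semicontinuity gives a minimizer.

For (c), the first term of (12) is strictly convex in $f$, so $f$ and $t$ are unique. Fix $d$, and let $x,x'$ minimize (11) at this $t$, with images $\xi,\xi'>0$. Their midpoint is also a minimizer. Its image is $\bar\xi=\lambda\xi+(1-\lambda)\xi'$, where $\lambda=S(x)/(S(x)+S(x'))$. Consequently, at every node,

$$
\Phi_i(\bar\xi_i)=\lambda\Phi_i(\xi_i)+(1-\lambda)\Phi_i(\xi_i').\tag{17}
$$

We claim that $\xi_i/\nu_i=\xi_i'/\nu_i'$. If a bound at $i$ is zero, this follows from Corollary 1, because continuity of $F_a$ makes $G_a$ strictly concave.

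Otherwise only (7) is present, with $\delta^\rho>0$. This includes the case of no bounds, since for $\delta^\rho=1$ the choice $\sigma_a=\nu g_a$ always satisfies (7). Let $g,g'$ be maximizers at $\xi_i,\xi_i'$, and suppose that $g\ne g'$. By (17), $\bar g=\lambda g+(1-\lambda)g'$ is a maximizer at $\bar\xi_i$.

Take $\mu$ and the $D_a$ from Lemma 2(b) for $\bar g$. Both $g_a$ and $g'_a$ vanish off $D_a$, so $k=\sum_ag_a$ and $k'=\sum_ag'_a$ are distinct elements of $L^2(\mu)$. The functional

$$
Q(k)=\operatorname{Var}k-(\delta^\rho)^2\,Ek\,(1-Ek)
$$

is strictly convex. Since $Ek^2=\sum_aEg_a^2\le\nu_i\sum_aE[g_a^2/\sigma_a]$, constraint (7) gives $Q(k)\le0$, and likewise $Q(k')\le0$. Hence $Q(\sum_a\bar g_a)<0$. This means that $\bar g$ satisfies the first inequality of (7) strictly, with $\sigma_a=\bar\nu_i\mathbf 1_{D_a}$.

Let $g_a^\circ$ be the indicator of the upper tail of probability $\bar\xi_a$, and put $\sigma_a^\circ=\bar\nu_ig_a^\circ$. For this pair the first sum in (7) equals $1$, and the conditions on $\sigma^\circ$ hold. By convexity, a small step from $\bar g$ towards $g^\circ$ is feasible. By (2) and optimality, $\bar g=g^\circ$. Thus $\bar g$ takes only the values $0$ and $1$, which forces $g=g'$, a contradiction. So $\xi_i=\xi_i'$, and the claim holds.

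The flows $x$ and $x'$ therefore have the same positive choice probabilities. Their transition matrix $P$ on $N_d$ is transient, since $d$ is reachable from every node. The system $n=h+P^\top n$ then has a unique solution, and $x=x'$. □

### A.6 Proof of Lemma 3

By scaling, take $S=1$ and $n_i=\nu$. Given a feasible $g$ in (8), set

$$
w_1=\ell,\qquad w_2=\nu-\ell,\qquad w_3=\min\{1-\nu,\ \delta^\psi u(\nu)\},
$$

with $\ell=0$ if $\psi$ is not bounded. Cut $g_a$ at the heights $\ell$ and $\nu$ into three layers, and let $y_{aj}$ be their means. Constraints (5) and (6) make $(y,w)$ feasible in (13). By (2), its value is at least that of $g$.

Conversely, given $(y,w)$, let $g_{aj}$ be the maximizer in (2) for $(y_{aj},w_j)$, and put $g_a=\sum_jg_{aj}$. Then

$$
g_a\le\nu+w_3\le1,\qquad (g_a-\nu)^+\le g_{a3},\qquad \min\{g_a,w_1\}\ge g_{a1}.
$$

So $g$ satisfies (5) and (6) with $\ell=w_1$, and it has the same value as $(y,w)$. □

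### A.7 Proof of Proposition 3

We use the following result (Grötschel et al., 1988, Section 4.3). For a convex body given by a weak membership oracle, an inscribed ball and a circumscribed ball, weak optimization of a linear function is possible in oracle-polynomial time.

Substitute (13) into (12) and add the constraints $S_d\le K$. We must minimize a continuous convex function $q$ over a rational polytope $Z$. Linear programming provides coordinates on its affine hull and an inscribed ball, both of polynomial encoding length.

Concavity and $G_a(0)=0$ give $|G_a|\le2|G_a(1/2)|+|G_a(1)|$. Also $f_a\le|D|K$ on $Z$. We can therefore compute a bound $K'\ge\max_Z|q|$ of polynomial length. The convex body

$$
\{(z,s):\ z\in Z,\ q(z)\le s\le K'+2\}
$$

then has known inscribed and circumscribed balls. Testing $z\in Z$ exactly and evaluating $q$ approximately gives a weak membership oracle.

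Weakly minimize $s$, and contract the output slightly towards the center of the inscribed ball to make it feasible. Polynomially many bits of accuracy suffice to keep the total loss below $\eta$. By Lemma 3, the flow part of this point is within $\eta$ of optimal in (12). □

### A.8 Proof of Proposition 4

We reduce from computing the maximum cut size $c^*$ of a graph with edge set $\mathcal E$ and no isolated vertices, which is NP-hard (Garey et al., 1976). For hardness of other problems with given marginals, see Chen et al. (2022). Put $\delta'=\min\{\delta,1\}$ and $\eta=\delta'/(20|\mathcal E|)$.

Create an origin of demand one for each edge, a hub for each vertex, and a node $z$. Join each origin to the hubs of its two endpoints, each hub to $z$, and $z$ to $d$. All costs equal one. The origins come first in the order, then the hubs, then $z$.

Let $\Lambda$ be a symmetric Laplace variable with $E|\Lambda|=1$. The error $\epsilon_v$ on the link out of hub $v$ is distributed as $\eta\Lambda$ plus an independent fair sign. All other errors are distributed as $\eta\Lambda$.

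Every round $m\ge2$ is a complete trip. The last link is always used and contributes mean zero. Also $E|\epsilon_v-\operatorname{sign}\epsilon_v|\le\eta$. Each origin has two first links and two hubs, and it is independent of the errors. So the expected total error of the trip is within $4\eta$ of the expected sign at the chosen hub.

For an upper bound on this expected sign, let $\mathcal A$ be generated by $Y_0$, the earlier rounds and the current errors at the origin nodes. Put $q_v=E[\operatorname{sign}\epsilon_v\mid\mathcal A]$. Then $Eq_v=0$, and the bound on $\psi$ gives $|q_v|\le\delta'$. The hub that would be chosen from any given origin is $\mathcal A$-measurable. Since $O_m$ is independent of $\mathcal A$ and the errors jointly, the expected sign is at most

$$
\frac1{|\mathcal E|}\sum_{vv'\in\mathcal E}E\max\{q_v,q_{v'}\}=\frac1{|\mathcal E|}E\sum_{vv'\in\mathcal E}\frac{|q_v-q_{v'}|}{2}\le\frac{\delta'c^*}{|\mathcal E|}.
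$$

The last step holds because a convex function on $[-\delta',\delta']^n$ is maximized at a vertex.

To attain this bound, let $\chi_v\in\{\pm1\}$ describe a maximum cut, and take $Y_0=d$. Draw the first round and all non-hub errors independently of their past. For $m\ge2$, let $s_m$ be the sign of the error on $(z,d)$ in round $m-1$. Given its past, draw the error at hub $v$ with density

$$
1+\delta's_m\chi_v\operatorname{sign}(\cdot)
$$

relative to its marginal. Since $s_m$ is a fair sign, the marginals are correct and $\psi\le\delta'$. This law lies in $\Theta'$. Choosing an endpoint with the larger $s_m\chi_v$ gives expected sign $\delta'$ on cut edges and $0$ on the others.

Since $H=|\mathcal E|$, the infimum of $J_t$ lies within $4\eta|\mathcal E|=\delta'/5$ of $3|\mathcal E|-\delta'c^*$. As $1/5+1/4<1/2$, an estimate within $\delta'/4$ determines the integer $c^*$. □

## References

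S. D. Ahipaşaoğlu, U. Arıkan, and K. Natarajan. Distributionally robust Markovian traffic equilibrium. *Transportation Science*, 53(6):1546–1562, 2019.

T. Akamatsu. Cyclic flows, Markov process and stochastic traffic assignment. *Transportation Research Part B*, 30(5):369–386, 1996.

J.-B. Baillon and R. Cominetti. Markovian traffic equilibrium. *Mathematical Programming*, 111:33–56, 2008.

R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2:107–144, 2005.

L. Chen, W. Ma, K. Natarajan, D. Simchi-Levi, and Z. Yan. Distributionally robust linear and discrete optimization with marginals. *Operations Research*, 70(3), 2022.

M. Fosgerau, M. Paulsen, and T. K. Rasmussen. A perturbed utility route choice model. *Transportation Research Part C*, 136, 2022.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

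M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

T. L. Lai and H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences*, 73(2):286–288, 1976.

H. Lam. Sensitivity to serial dependency of input processes: A robust approach. *Management Science*, 64(3):1311–1327, 2018.

X. Liu, K. Zhang, and R. Yao. Markov population potential game: An alternative framework for Markovian traffic assignment. arXiv:2611.15482, 2026.

I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 16(3):671–677, 1979.

V. K. Mishra, K. Natarajan, D. Padmanabhan, C.-P. Teo, and X. Li. On theoretical and empirical aspects of marginal distribution choice models. *Management Science*, 60(6):1511–1531, 2014.

K. Natarajan, M. Song, and C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science*, 55(3):453–469, 2009.

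Y. Oyama, Y. Hara, and T. Akamatsu. Markovian traffic equilibrium assignment based on network generalized extreme value model. *Transportation Research Part B*, 155:135–159, 2022.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

R. Yao and K. Zhang. Perturbed utility Markovian traffic equilibrium: Theory and computation. arXiv:2607.09568, 2026.
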